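# A short consistency proof for regularized principal components of heritability

Claude

*Autonomous unpublished manuscript*

**Abstract** The regularized principal component of heritability (PCH) maximizes a sample heritability whose denominator carries a squared $\ell_1$ penalty. The main theorem of Fang, Feng and Yuan (Comput Stat 29:455–465, 2014) states that both the heritability of this component and the maximized criterion are consistent for the largest attainable heritability. It assumes a sparse population PCH, a suitable tuning parameter, a nondegenerate total covariance and entrywise accurate covariance estimates. We prove the theorem, with no further assumption, from the mediant inequality for fractions and one evaluation of the criterion. The proof uses no uniform convergence and gives an explicit finite sample bound. It also avoids a step of the original argument that fails for dense vectors.

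**Keywords** Family study · Heritability · High dimensional data · Mediant inequality · Rayleigh quotient · Sparsity

## 1 Introduction

A family study often records many phenotypes on each subject. Ott and Rabinowitz (1999) proposed to summarize them by their most heritable linear combination. The underlying model for the $d\ge 2$ phenotypes of member $j$ of family $i$ is

$$Y_{ij}=\mu+A_i+E_{ij},\qquad i=1,\ldots,n,\quad j=1,\ldots,m_i. \tag{1}$$

The family effects $A_i$ and the subject effects $E_{ij}$ are mutually independent and centered, with covariance matrices $\Sigma_A$ and $\Sigma_E$. The total covariance $\Sigma_T=\Sigma_A+\Sigma_E$ is positive definite. A vector of weights $\beta\neq0$ has heritability

$$h(\beta)=\frac{\beta^{\mathsf T}\Sigma_A\beta}{\beta^{\mathsf T}\Sigma_T\beta}\in[0,1].$$

A PCH is a vector $\beta_0$ of Euclidean norm one at which $h$ attains its maximum $h_{\max}$. We fix one and write $s_0$ for the number of its nonzero coordinates.

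Let $N=\sum_i m_i$, and let $\overline Y_{i\cdot}$ and $\overline Y_{\cdot\cdot}$ be the family means and the grand mean. The covariance matrices are estimated by

$$\widehat\Sigma_T=\frac{1}{N-1}\sum_{i,j}(Y_{ij}-\overline Y_{\cdot\cdot})(Y_{ij}-\overline Y_{\cdot\cdot})^{\mathsf T},\qquad
\widehat\Sigma_E=\frac{1}{N-n}\sum_{i,j}(Y_{ij}-\overline Y_{i\cdot})(Y_{ij}-\overline Y_{i\cdot})^{\mathsf T},$$

and $\widehat\Sigma_A=\widehat\Sigma_T-\widehat\Sigma_E$. When $d\ge N$, the matrix $\widehat\Sigma_T$ is singular and the plug-in estimate of $\beta_0$ breaks down. Fang et al. (2014) therefore introduced a penalized estimate, with a consistency theorem for sparse $\beta_0$.

Their proof, the only earlier one that we know, argues through an intermediate population criterion that the penalized criterion converges to $h$ uniformly. In this paper we show that no uniform approximation is needed. Once the penalty level exceeds the entrywise estimation error, the criterion is bounded above by a mediant of two fractions: the true heritability and a ratio of noise to penalty. A lower bound is then required only at the point $\beta_0$.

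The ingredients are familiar. Bounding a quadratic form by its largest entry times a squared $\ell_1$ norm underlies the results of Greenshtein and Ritov (2004), Fan et al. (2008), Fan et al. (2012) and Lei and Vu (2015) on $\ell_1$ constrained estimates. Letting a penalty absorb the noise is standard for the lasso (e.g., Bühlmann and van de Geer 2011, Chap. 6). For sparse principal components, d'Aspremont et al. (2007, Sect. 3) interpret a penalty of the present kind as protection against entrywise errors. The mediant inequality is classical. Our contribution is to combine these ideas into a direct proof for the penalized ratio.

Section 2 states the results. Section 3 compares the two proofs and gives an example in which uniform convergence fails. Section 4 contains some closing remarks, and the proofs are in the "Appendix".

## 2 Regularized PCH

For $\lambda>0$, the estimate $\widehat\beta(\lambda)$ of Fang et al. (2014) is any maximizer over the unit sphere of

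$$h_{n,\lambda}(\beta)=\frac{\beta^{\mathsf T}\widehat\Sigma_A\beta}{\beta^{\mathsf T}\widehat\Sigma_T\beta+\lambda\|\beta\|_{\ell_1}^2}. \tag{2}$$

A maximizer exists because $h_{n,\lambda}$ is continuous on the sphere.

### 2.1 Theoretical properties

Limits are taken as $n\to\infty$. The dimension, the family sizes, the distributions and $\lambda$ may all vary with $n$, so $X\to_p h_{\max}$ means that $X-h_{\max}\to_p0$. We write $a\ll b$ for $a/b\to0$, and $\|\cdot\|_\infty$ for the largest absolute entry of a vector or matrix. Put

$$r_n=\left(\frac{\log d}{n}\right)^{1/2},\qquad
\varepsilon=\max\left\{\|\widehat\Sigma_A-\Sigma_A\|_\infty,\ \|\widehat\Sigma_T-\Sigma_T\|_\infty\right\}.$$

We use two conditions.

**(C1)** $\beta_0^{\mathsf T}\Sigma_T\beta_0\ge\delta$ for a constant $\delta>0$.

**(C2)** $\varepsilon=O_p(r_n)$.

Both are among the premises of the original theorem, which are given at the start of its proof (Fang et al. 2014, Sect. 5.1). There the bound in (C1) is required of every unit vector, and (C2) is taken to hold under unspecified mild conditions, with a reference to Bickel and Levina (2004).

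**Theorem 1** *Let* (C1) *hold. For every sample with* $\varepsilon<\lambda$,

$$h_{\max}-\frac{3\lambda s_0}{\delta}\ \le\ h_{n,\lambda}(\widehat\beta(\lambda))\ \le\ \max\left\{h(\widehat\beta(\lambda)),\ \frac{\varepsilon}{\lambda-\varepsilon}\right\}. \tag{3}$$

*Consequently, if* (C2) *also holds and* $r_n\ll\lambda\ll s_0^{-1}$, *then*

$$h(\widehat\beta(\lambda))\to_p h_{\max}\qquad\text{and}\qquad h_{n,\lambda}(\widehat\beta(\lambda))\to_p h_{\max}. \tag{4}$$

Statement (4) is Theorem 1 of Fang et al. (2014), with the same range of $\lambda$. Their remaining hypothesis, $s_0=o((n/\log d)^{1/2})$, says exactly that this range is nonempty.

### 2.2 Entrywise errors

Members of a family are dependent, so (C2) is not literally a statement about an independent sample. To keep the argument self-contained, we derive it from model (1) under explicit conditions.

**Proposition 1** *Suppose that, for a constant* $K$, *every coordinate* $Z$ *of every* $Y_{ij}-\mu$ *satisfies* $\mathbb E\exp(Z^2/K^2)\le2$. *Suppose also that*

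$$N/n\to m_0>1,\qquad \sum_i m_i^2=O(n),\qquad r_n\max_i m_i=O(1). \tag{5}$$

*Then* (C2) *holds.*

The tail condition covers normal effects with bounded coordinate variances. Since $r_n\to0$ in the setting of (4), the last two requirements in (5) hold there whenever the family sizes are bounded. Theorem 1 itself applies under any conditions that yield (C1) and (C2).

### 2.3 Tuning

Inequality (3) also shows how the errors depend on $\lambda$. Under the assumptions of (4), both errors are $O_p(\lambda s_0+r_n/\lambda)$. The choice $\lambda=(r_n/s_0)^{1/2}$ makes them $O_p((s_0r_n)^{1/2})$.

If, in addition, $h_{\max}$ is bounded away from zero, the left side of (3) exceeds $\varepsilon/(\lambda-\varepsilon)$ with probability tending to one. The maximum in (3) must then equal its first argument, so that

$$h_{\max}-\frac{3\lambda s_0}{\delta}\ \le\ h_{n,\lambda}(\widehat\beta(\lambda))\ \le\ h(\widehat\beta(\lambda))\ \le\ h_{\max}.$$

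In this case the maximized criterion does not overstate the heritability of the selected combination.

## 3 Comparison with the original proof

The argument of Fang et al. (2014) is built on the population criterion

$$h_{0,\lambda}(\beta)=\frac{\beta^{\mathsf T}\Sigma_A\beta}{\beta^{\mathsf T}\Sigma_T\beta+\lambda\|\beta\|_{\ell_1}^2}$$

and has three steps.

*Step* 1. Show that $\max_\beta|h_{n,\lambda}(\beta)-h_{0,\lambda}(\beta)|\to_p0$.

*Step* 2. Show that $\max_\beta|h_{0,\lambda}(\beta)-h(\beta)|\to0$.

*Step* 3. Deduce each limit in (4) from the resulting uniform convergence of $h_{n,\lambda}$ to $h$.

Step 2 applies the inequality $\|\beta\|_{\ell_1}^2\le s_0$ to all unit vectors, although dense ones violate it. The following example shows that the step cannot hold as stated.

*Example.* Take normal effects with $m_i\equiv2$, $d=n+1$, $\Sigma_E=I_d$ and $\Sigma_A=e_1e_1^{\mathsf T}$, where $e_1$ is the first coordinate vector. Let $\lambda=n^{-1/4}$. Then $\beta_0=e_1$, $s_0=1$ and $r_n\ll\lambda\ll1$. All eigenvalues of $\Sigma_T$ are at least one, and (C2) holds by Proposition 1. The unit vector

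$$b=2^{-1/2}(1,n^{-1/2},\ldots,n^{-1/2})^{\mathsf T}$$

has $h(b)=1/3$ and $\|b\|_{\ell_1}^2\ge n/2$. Hence $h_{0,\lambda}(b)\le1/(n\lambda)\to0$. Moreover, when $\varepsilon<\lambda$, the first inequality in (7) below gives

$$h_{n,\lambda}(b)\le\frac{n^{-1}+\varepsilon}{\lambda-\varepsilon}=o_p(1).$$

Thus neither $h_{0,\lambda}$ nor $h_{n,\lambda}$ converges uniformly to $h$.

The original argument can be repaired by replacing Step 2 with the two facts $h_{0,\lambda}\le h$ and $h_{0,\lambda}(\beta_0)-h_{\max}\to0$. The repaired proof still needs the auxiliary criterion and the two-sided uniform approximation of a random ratio in Step 1. The proof in Sect. 5.1 needs neither, and it obtains both limits from a single chain of inequalities.

## 4 Discussion

The proof separates the roles of the two restrictions on $\lambda$. The condition $\lambda\gg r_n$ keeps every direction from looking appreciably more heritable than it is, and this has nothing to do with sparsity. The condition $\lambda\ll s_0^{-1}$ keeps the single direction $\beta_0$ from being penalized too heavily. Sparsity enters only through $\|\beta_0\|_{\ell_1}^2\le s_0$, so Theorem 1 remains true with $\|\beta_0\|_{\ell_1}^2$ in place of $s_0$.

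Because (3) is deterministic, the limits (4) also hold under (C1) and (C2) for a data-dependent $\lambda$ with $r_n/\lambda\to_p0$ and $\lambda s_0\to_p0$. We do not address whether the bootstrap choice of Fang et al. (2014) has these properties. Like the original theorem, Theorem 1 concerns a global maximizer of (2), which a coordinate descent algorithm need not find.

## 5 Appendix

### 5.1 Proof of Theorem 1

Suppose that $\varepsilon<\lambda$. Bounding each term of the quadratic forms gives

$$|\beta^{\mathsf T}(\widehat\Sigma_A-\Sigma_A)\beta|\le\varepsilon\|\beta\|_{\ell_1}^2,\qquad
|\beta^{\mathsf T}(\widehat\Sigma_T-\Sigma_T)\beta|\le\varepsilon\|\beta\|_{\ell_1}^2. \tag{6}$$

Hence, for every unit vector $\beta$,

$$h_{n,\lambda}(\beta)\ \le\ \frac{\beta^{\mathsf T}\Sigma_A\beta+\varepsilon\|\beta\|_{\ell_1}^2}{\beta^{\mathsf T}\Sigma_T\beta+(\lambda-\varepsilon)\|\beta\|_{\ell_1}^2}\ \le\ \max\left\{h(\beta),\ \frac{\varepsilon}{\lambda-\varepsilon}\right\}. \tag{7}$$

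The first step raises the numerator to a nonnegative number and then lowers the denominator to a positive one. The second is the mediant inequality: for $q,q'>0$, the fraction $(p+p')/(q+q')$ is a weighted average of $p/q$ and $p'/q'$. Taking $\beta=\widehat\beta(\lambda)$ gives the upper bound in (3).

Next let $t=\beta_0^{\mathsf T}\Sigma_T\beta_0$ and $u=\lambda s_0/\delta$. The Cauchy–Schwarz inequality and (C1) give $\lambda\|\beta_0\|_{\ell_1}^2\le\lambda s_0\le ut$. By (6), the numerator of $h_{n,\lambda}(\beta_0)$ is at least $h_{\max}t-ut$, and its denominator lies in $[t,(1+2u)t]$. Since $0\le h_{\max}\le1$,

$$h_{n,\lambda}(\widehat\beta(\lambda))\ \ge\ h_{n,\lambda}(\beta_0)\ \ge\ \frac{h_{\max}}{1+2u}-u\ \ge\ h_{\max}-3u.$$

This is the lower bound in (3).

Finally, (C2) and $r_n\ll\lambda\ll s_0^{-1}$ give $\varepsilon/\lambda\to_p0$ and $u\to0$. So (3) applies with probability tending to one and yields

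$$h_{\max}-o(1)\ \le\ h_{n,\lambda}(\widehat\beta(\lambda))\ \le\ h(\widehat\beta(\lambda))+o_p(1)\ \le\ h_{\max}+o_p(1).$$

Both limits in (4) follow. ∎

### 5.2 Proof of Proposition 1

We use Bernstein's exponential moment argument, with families as the independent units. Related entrywise bounds for model (1) appear in Duan et al. (2023). Rescale the data so that $K=1$. By (5), there is a constant $c>0$ such that $cr_n\max_im_i\le1$ and $3c^2\sum_im_i^2\le n$.

Let $V_1,\ldots,V_n$ be independent with $\mathbb Ee^{|V_i|}\le3$, and put $S=\sum_im_i(V_i-\mathbb EV_i)$. For $|\theta|\le1$, the exponential series gives $e^{\theta v}\le1+\theta v+\theta^2e^{|v|}$, so $\mathbb Ee^{\theta V_i}\le\exp(\theta\,\mathbb EV_i+3\theta^2)$. Taking $\theta=\pm cr_nm_i$ and multiplying over $i$, we get $\mathbb Ee^{\pm cr_nS}\le\exp(nr_n^2)=d$. By Markov's inequality,

$$\mathbb P(|S|>xnr_n/c)\le2d^{1-x},\qquad x>0. \tag{8}$$

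Now write $Z_{ij}=Y_{ij}-\mu$ and define

$$\overline Z_i=\frac1{m_i}\sum_jZ_{ij},\qquad M_i=\frac1{m_i}\sum_jZ_{ij}Z_{ij}^{\mathsf T},\qquad W_i=M_i-\overline Z_i\overline Z_i^{\mathsf T}.$$

Under (1), their expectations are $0$, $\Sigma_T$ and $(1-1/m_i)\Sigma_E$, respectively. The matrices $M_i$ and $W_i$ are positive semidefinite, and $(W_i)_{kk}+(\overline Z_i)_k^2=(M_i)_{kk}$. Therefore

$$\max\{|(M_i)_{kl}|,\,|(W_i)_{kl}|\}\le\frac{(M_i)_{kk}+(M_i)_{ll}}2,\qquad|(\overline Z_i)_k|\le\frac{1+(M_i)_{kk}}2.$$

Convexity of the exponential function gives $\mathbb E\exp\{(M_i)_{kk}\}\le2$. By convexity again, every entry $V_i$ of $\overline Z_i$, $M_i$ or $W_i$ satisfies $\mathbb Ee^{|V_i|}\le(e+2)/2<3$. Thus (8) applies to each entry of

$$S_Z=\sum_im_i\overline Z_i,\qquad S_M=\sum_im_iM_i-N\Sigma_T,\qquad S_W=\sum_im_iW_i-(N-n)\Sigma_E.$$

There are at most $3d^2$ entries in all. For $x\ge3$, the probability that any of them exceeds $xnr_n/c$ in absolute value is at most $6d^{3-x}\le6\cdot2^{3-x}$. Hence $\|S_Z\|_\infty$, $\|S_M\|_\infty$ and $\|S_W\|_\infty$ are all $O_p(nr_n)$.

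By the definitions of the estimates,

$$\widehat\Sigma_E-\Sigma_E=\frac{S_W}{N-n},\qquad\widehat\Sigma_T-\Sigma_T=\frac{S_M+\Sigma_T-S_ZS_Z^{\mathsf T}/N}{N-1}.$$

Here $N-n$ and $N-1$ are of order $n$ by (5). Also $\|\Sigma_T\|_\infty\le1$, because $1+\mathbb EZ^2\le\mathbb Ee^{Z^2}\le2$ for each coordinate $Z$ of $Z_{ij}$. In the norm $\|\cdot\|_\infty$, the two differences are therefore $O_p(r_n)$ and $O_p(r_n+n^{-1}+r_n^2)$. The latter is also $O_p(r_n)$, since $d\ge2$ and, by (5), $r_n=O(1)$. As $\widehat\Sigma_A-\Sigma_A=(\widehat\Sigma_T-\Sigma_T)-(\widehat\Sigma_E-\Sigma_E)$, condition (C2) follows. ∎
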